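# An exact critical law for the best Nash equilibria of competitive random two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\times N$ bimatrix games with Gaussian payoffs whose two payoff matrices have correlation $\kappa\le0$. We prove that, as $N\to\infty$ and then $\kappa\uparrow0$, the largest equilibrium payoff, in units of $N^{-1/2}$, diverges like $\exp\exp[(c_*+o(1))/\sqrt{|\kappa|}]$, where
$$c_*=\frac\pi2\max_{v>0}\frac{v\sqrt{\cosh v}}{\sinh v}=1.698\ldots$$
Exponentially many equilibria attain this growth. If $\kappa\le 0$ depends on $N$, there is a sharp threshold at $\kappa=-c_*^2/(\ln\ln N)^2$. Above it some equilibria use only polylogarithmically many strategies, and below it every equilibrium uses $N^{1-o(1)}$. These results hold for typical games, and replace the divergence at $\kappa\approx-0.59$ predicted by annealed and replica-symmetric calculations.

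---

A game with many strategies can have many Nash equilibria [1], and the theory does not say which will be played. One may still ask how well the players could do if they were free to choose. This asks how much cooperation self-interest can sustain, and the answer should depend on how strongly the players' interests conflict.

The simplest setting is a bimatrix game with $N\times N$ payoff matrices $A=(a_{ij})$ and $B=(b_{ij})$. The row and column players choose probability vectors $x$ and $y$, with supports $S$ and $S'$. The pair is a Nash equilibrium (NE) if
$$(Ay)_i=\max_{i'}(Ay)_{i'}\quad(i\in S),\qquad (B^Tx)_j=\max_{j'}(B^Tx)_{j'}\quad(j\in S').\tag{1}$$
These conditions are unchanged if $x$ or $y$ is multiplied by a positive number.

Berg and Weigt [2] measured conflict by the correlation $\kappa$ between random payoffs $a_{ij}$ and $b_{ij}$, and calculated the annealed entropy of NE with a given payoff. They predicted a transition at $\kappa_c\approx-0.59$, above which exponentially many NE offer arbitrarily large payoffs on the scale $N^{-1/2}$. Berg's replica-symmetric calculation [3] gave $\kappa_c\approx-0.58$. The closest rigorous results concern special values of $\kappa$ or special equilibria. For $\kappa=0$, McLennan and Berg [4] found the growth rate of the expected number of NE, and Bárány, Vempala and Vetta [5] showed that NE with very small supports typically exist. Rinott and Scarsini [6] treated pure equilibria under correlation. Cosson and Massoulié [7] determined the order of the fluctuations of the value at $\kappa=-1$.

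In this Letter we determine the critical law of this transition. The pairs $(a_{ij},b_{ij})$ are independent centred Gaussian vectors with unit variances and correlation $\kappa$. On the scale of [2] the payoffs are $\nu_x=\sqrt N\,x^TAy$ and $\nu_y=\sqrt N\,x^TBy$. Let $\nu_{\max}$ be the largest payoff of either player in any NE. Let $p_{\min}$ be the smallest fraction of strategies used by either player in any NE. We write w.h.p. for "with probability tending to one as $N\to\infty$", and put
$$\Lambda=\max_{v>0}\frac{v^2\cosh v}{\sinh^2v}=1.169\ldots,\qquad c_*=\frac\pi2\sqrt\Lambda .\tag{2}$$

**Theorem 1.** *For every $\delta>0$ there is $\kappa_0<0$ such that, for each fixed $\kappa\in(\kappa_0,0)$, w.h.p.*
$$\Big|\sqrt{|\kappa|}\,\ln\ln\nu_{\max}-c_*\Big|\le\delta,\qquad \Big|\sqrt{|\kappa|}\,\ln\ln(1/p_{\min})-c_*\Big|\le\delta .$$
*Moreover, for some $s=s(\kappa,\delta)>0$, w.h.p. at least $e^{sN}$ equilibria pay both players at least $\exp\exp[(c_*-\delta)/\sqrt{|\kappa|}]$. For every fixed $\kappa\in[-1,0)$, both $\nu_{\max}$ and $1/p_{\min}$ are w.h.p. bounded by a constant depending on $\kappa$.*

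**Theorem 2.** *Let $\kappa=\kappa_N\in[-1,0]$.*

*(i) If $\limsup\sqrt{|\kappa|}\ln\ln N<c_*$, then w.h.p. some NE has supports of size at most $(\ln N)^{22}$ and $x^TAy,\ x^TBy\ge(\ln N)^{-10}$.*

*(ii) If $\liminf\sqrt{|\kappa|}\ln\ln N>c_*$, then w.h.p. every NE has supports of size $N^{1-o(1)}$ and $x^TAy,\ x^TBy\le N^{-1/2+o(1)}$.*

Both theorems follow from two matching propositions. They involve three parameters related by
$$L=\sqrt N\,e^{-t^2/4},\qquad \ell=\ln t^2 .\tag{3}$$
Here $L^2$ is an effective number of strategies in use, and $\kappa$ and $t$ may depend on $N$.

**Proposition A.** *For every $\delta>0$ there is $t_0$ such that the following holds w.h.p., uniformly in $\kappa\in[-1,0]$. Rescale any NE so that $\|x\|_2=\|y\|_2=1$, and let $L=\min(\|x\|_1,\|y\|_1)$. Then its payoffs $\nu_x,\nu_y$ are at most $C(1+t)e^{t^2/4}$, and either $t\le t_0$ or $\sqrt{|\kappa|}\,\ell\le c_*+\delta$.*

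**Proposition B.** *For every $\delta>0$ there is $t_0$ with the following property. Suppose $t\ge t_0$, $L\ge(\ln N)^{10}$, $\kappa\le0$ and $\sqrt{|\kappa|}\,\ell\le c_*-\delta$. Then w.h.p. there are at least $e^{L^2}$ NE with supports of size at most $t^2L^2$ and $\nu_x,\nu_y\ge e^{t^2/4}$.*

In Proposition A both supports have size at least $L^2$, by Cauchy–Schwarz. This gives the upper bounds of Theorem 1, and Theorem 2(ii). The remaining assertions follow from Proposition B, with $\ell=(c_*-\delta/2)/\sqrt{|\kappa|}$ for Theorem 1 and $L=(\ln N)^{10}$ for Theorem 2(i).

In the proofs, $c,C$ and implied constants may depend on $\delta$, but not on $t$ or $N$. A quantity is $o(1)$ if it can be made small by increasing $t_0$. Unmarked norms are Euclidean or Frobenius, and $\bar\Phi$ is the standard Gaussian tail. Other notation is local to each proposition.

We begin with Proposition A. As in the generalized random energy model [8], every sub-block of an equilibrium must be likely enough to occur somewhere in the game.

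**Lemma 1.** *W.h.p., for all nonempty index sets $I,J$ with $n=|I|+|J|$, all $r\ge1$, and all matrices $M,M'$ of rank at most $r$ supported on $I\times J$,*
$$\langle A,M\rangle+\langle B,M'\rangle\le\sqrt{2V\mathcal E},\tag{4}$$
*where $V=\|M\|^2+\|M'\|^2+2\kappa\langle M,M'\rangle$ and*
$$\mathcal E=|I|\ln\frac{eN}{|I|}+|J|\ln\frac{eN}{|J|}+Crn\ln\ln\frac{100N}n .$$

*Proof.* The left side of (4) is the inner product of a standard Gaussian matrix with $[M+\kappa M',\sqrt{1-\kappa^2}M']$. This matrix has rank at most $2r$ and squared norm $V$. Unit matrices of this rank have a $\gamma$-net of size $(9/\gamma)^{Crn}$ [9]. The difference of two of them is a sum of two orthogonal matrices of rank at most $2r$. Hence the supremum is at most $(1-2\gamma)^{-1}$ times the maximum over the net.

Take $1/\gamma=10\ln(100N/n)$. A union bound over the net and over $I,J$ of given sizes has failure probability at most $\exp(-3rn\ln\ln(100N/n))$. The sum over sizes and ranks tends to zero. ∎

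The case $r=1$ bounds the operator norms of submatrices. Splitting a vector $z$ into groups of $n$ coordinates, in order of decreasing magnitude, gives
$$\|(Az)_I\|\le C\sqrt{\ln(eN/n)}\,\big(\sqrt n\|z\|+\|z\|_1\big)\qquad(|I|\le n\le N),\tag{5}$$
and likewise for $B$ and the transposes.

Now let $(x,y)$ be a NE with unit norms. Put $X=\|x\|_1$, $Y=\|y\|_1$ and $Z=\max(X,Y)$. Splitting $x$ in the same way, with $n=\lceil Z^2\rceil$, gives $x^TAy,\ x^TBy\le C(1+t)Z$. Multiplying by $\sqrt N/(XY)$ proves the payoff bound of Proposition A.

**Lemma 2.** *W.h.p. every NE with $t\ge t_0$ has $|S|,|S'|\le L^2t^C$, and both maxima in (1) are at least $\theta=\sqrt{t^2-C\ell}$.*

*Proof.* Fix an integer $Y_0$ for which $s=\sqrt{2\ln(N/Y_0^2)}$ is large, and let $n=\lceil Y_0^2s^6\rceil$. Any unit vector $y$ with $\|y\|_1\le Y_0$ can be written as $\bar y+z$. Here $\bar y$ belongs to a fixed set of at most $e^{ns^2}$ unit vectors with at most $n$ nonzero entries, while $\|z\|\le3s^{-3}$ and $\|z\|_1\le4Y_0$. By (5), the average of $|(Az)_i|$ over any $n$ rows is at most $Cs^{-2}$.

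Define $a$ by $N\bar\Phi(a)=16ns^2$, so that $a^2=s^2-O(\ln s)$. By Chernoff's bounds, w.h.p. for all $Y_0$ and $\bar y$, at least $n$ entries of $A\bar y$ exceed $a$ and at most $Cns^2$ exceed $a-1/s$. Thus $\max_i(Ay)_i\ge a-Cs^{-2}$, and at most $Cns^2+n$ rows attain the maximum.

Apply this first to the vector with $\ell^1$ norm $L$. The other vector then has support of size at most $CL^2t^8$, hence $\ell^1$ norm at most $CLt^4$. Now apply the same argument to it. ∎

Since $m\ln(eN/m)\le mt^2/2+L^2$, inequality (4) implies
$$\langle A,M\rangle+\langle B,M'\rangle-V/2\le n\theta^2/2+Cr\ell\,(n+L^2).\tag{6}$$
We combine these inequalities over a nested family of blocks.

**Lemma 3.** *Assume (6) and the conclusion of Lemma 2. Give the rows $i\in S$ and columns $j\in S'$ weights $\lambda_i,\lambda_j\in(0,1]$, with at most $q$ distinct values and total $\|\lambda\|_1$. For $0\le\varepsilon\le|\kappa|$,*
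$$\begin{aligned}&\sum_{i,j}\lambda_i\Big(\frac{\lambda_i}{\lambda_j}-1\Big)_+(1+\varepsilon Yx_i)^2y_j^2+\sum_{i,j}\lambda_j\Big(\frac{\lambda_j}{\lambda_i}-1\Big)_+(1+\varepsilon Xy_j)^2x_i^2+\frac{Cq\ell}{t^2}\big(\|\lambda\|_1+L^2\big)\\&\qquad\ge2\varepsilon\sum_{i,j}\max(\lambda_i,\lambda_j)x_iy_j+\varepsilon^2\Big(Y^2\sum_i\lambda_ix_i^2+X^2\sum_j\lambda_jy_j^2\Big).\end{aligned}\tag{7}$$

*Proof.* Put $\xi_i=\lambda_i(1+\varepsilon Yx_i)$, $\eta_j=\lambda_j(1+\varepsilon Xy_j)$ and $\mu_{ij}=\min(\lambda_i,\lambda_j)$. Apply (6) to the restrictions of
$$M_{ij}=\theta\xi_iy_j/\mu_{ij},\qquad M'_{ij}=\theta x_i\eta_j/\mu_{ij}$$
to $\{\lambda_i>z\}\times\{\lambda_j>z\}$. These have rank at most $q$. Integrate over $z\in(0,1)$, and use $\xi^TAy\ge\theta\sum\xi_i$ and $x^TB\eta\ge\theta\sum\eta_j$. This gives
$$2\sum\xi_i+2\sum\eta_j-\|\lambda\|_1-\sum_{i,j}\frac{\xi_i^2y_j^2+x_i^2\eta_j^2-2\varepsilon\xi_i\eta_jx_iy_j}{\mu_{ij}}\le\frac{Cq\ell}{t^2}\big(\|\lambda\|_1+L^2\big).$$
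Use $\sum y_j^2=1$, the identity
$$2\xi_i-\lambda_i-\xi_i^2/\mu_{ij}=-\lambda_i\varepsilon^2Y^2x_i^2-\lambda_i(\lambda_i/\lambda_j-1)_+(1+\varepsilon Yx_i)^2,$$
and their counterparts for the other player. Finally, $\xi_i\eta_j/\mu_{ij}\ge\max(\lambda_i,\lambda_j)+\varepsilon Y\lambda_ix_i+\varepsilon X\lambda_jy_j$. ∎

The constant $\Lambda$ comes from plane geometry. Order the nonzero $x_i$ decreasingly, and let $\Pi$ be the convex polygonal line with vertices $(m,\sum_{i>m}x_i^2)$, $0\le m\le|S|$. Write $p\circ p'=(p_1p_2'+p_2p_1')/2$ and $\mathbf n(\phi)=(e^\phi,e^{-\phi})$, so that $\mathbf n(\phi)\circ\mathbf n(\phi')=\cosh(\phi-\phi')$. The radial function $\varrho$ and support function $h$ of $\Pi$ are defined by
$$\varrho(\phi)\,\mathbf n(\phi)\in\Pi,\qquad h(\phi)=\min_{p\in\Pi}p\circ\mathbf n(\phi)=\tfrac12\sum_ix_ie^{-|\phi+\ln x_i|}.$$
Thus $h\le X/2$ and $\int h=X$. The functions $\ln h$ and $\ln\varrho$ are 1-Lipschitz.

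The next lemma is an analogue of Mahler's inequality for a polygon and its polar [10]. Like that inequality, it is proved by deleting vertices.

**Lemma 4.** *Let $\mathcal I$ be an interval of length $W$, and let $D\ge1$. If $\sup h\le e^D\varrho(\phi)$ for all $\phi\in\mathcal I$, then*
$$\Big(\int_{\mathcal I}h\int_{\mathcal I}\frac1\varrho\Big)^{1/2}\ge\frac W{\sqrt\Lambda}-C\sqrt{DW}.$$

*Proof.* Dilate $\Pi$ so that the two integrals are equal. We may assume that they are at most $W$ and that $W/D$ is large.

The pole of an edge is the point $p'$ with $p\circ p'=1$ for all $p$ on the edge. List vertices and poles alternately along $\Pi$ as $\mathbf n(\phi_l)/u_l$, and put $\gamma_l=\phi_{l+1}-\phi_l$. Then
$$u_lu_{l+1}=\cosh\gamma_l,\qquad\gamma_{l-1}+\gamma_l\ge0 .$$
At a vertex $u_l=1/\varrho(\phi_l)$, and at a pole $u_l=h(\phi_l)$. On $[\phi_{l-1},\phi_{l+1}]$ the function $\cosh(\phi-\phi_l)/u_l$ equals $h$ if $l$ is a vertex, and $1/\varrho$ if $l$ is a pole. The hypothesis therefore gives $|\gamma_l|\le2D$, except within $O(D)$ of the ends of $\mathcal I$.

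Within $C\sqrt{DW}$ of each end there is a subinterval of length $20D$ on which $\int(h+1/\varrho)\le C\sqrt{DW}$. By the Lipschitz property, $h+1/\varrho\le C\sqrt{DW}$ there. Choose $a<b$ with $\gamma_a,\gamma_b\ge0$, with $\phi_a,\phi_{a+1}$ in the first subinterval and $\phi_b,\phi_{b+1}$ in the second. Then
$$\int_{\mathcal I}\Big(h+\frac1\varrho\Big)\ge\sum_{l=a+1}^b\frac{\sinh\gamma_{l-1}+\sinh\gamma_l}{u_l}\ge\sum_{l=a}^b(u_l+u_{l+1})\tanh\gamma_l-u_{a+1}-u_b .$$
So it suffices to show that $\sum_{l=a}^b\operatorname{sign}(\gamma_l)F(u_l,u_{l+1})\ge0$, where
$$F(u,u')=(u+u')\tanh\gamma-2\gamma/\sqrt\Lambda,\qquad\gamma=\operatorname{arcosh}(uu').$$

We have $F\ge0$, by (2) and $u+u'\ge2\sqrt{\cosh\gamma}$. Differentiation gives
$$\partial_u\partial_{u'}F=\frac{2/\sqrt\Lambda-u-u'}{\sinh^3\gamma}\le0 .$$
A term with a minus sign lies between two terms with plus signs whose products $uu'$ are at least as large. If it is the $l$th term, then $u_{l-1}\ge u_{l+1}$ and $u_{l+2}\ge u_l$, so
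$$F(u_{l-1},u_l)-F(u_{l+1},u_l)+F(u_{l+1},u_{l+2})\ge F(u_{l-1},u_{l+2}).$$
Deleting $u_l$ and $u_{l+1}$ thus does not increase the sum. The new product is at least as large as the three it replaces, so the step can be repeated until no minus sign remains. ∎

*Proof of Proposition A.* Suppose that a NE has $t>t_0$ and $\sqrt{|\kappa|}\,\ell>c_*+\delta$. Put $\varepsilon=(c_*+\delta)^2/\ell^2$ and $W=\sqrt\ell$. Fix $\beta\in(\frac12,1)$ with $\beta^3(c_*+\delta)>c_*$. Let $\tilde h$ be the support function built from $y$.

For each $\phi$, let $I_\phi$ index the $\lceil\varrho(\phi)e^\phi\rceil$ largest entries of $x$, and let $J_\phi=\{j:y_j>e^{-\phi}\}$. These sets increase with $\phi$. Let $R,T$ be the sum and the sum of squares of the entries of $x$ outside $I_\phi$. Define $R',T'$ likewise from $y$ and $J_\phi$. Since $x_i\le X/i$, we have $\varrho\le X$. Hence, for $\phi\ge0$,
$$|I_\phi|,|J_\phi|\le2Ze^\phi,\qquad T,T'\le Ze^{-\phi}.\tag{8}$$
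Also $2\tilde h=|J_\phi|e^{-\phi}+T'e^\phi$ and $T\le\varrho e^{-\phi}$. For $\phi\ge\ln Z+W$ it follows that
$$\begin{aligned}H_\phi&:=T'\sum_{I_\phi}(1+\varepsilon Yx_i)^2+T\sum_{J_\phi}(1+\varepsilon Xy_j)^2\le2\varrho\tilde h+4Z^2e^{-W},\\ D_\phi&:=2\varepsilon(XY-RR')+\varepsilon^2\big(Y^2(1-T)+X^2(1-T')\big)\ge2\varepsilon(XY-RR')+\tfrac12\varepsilon^2Z^2 .\end{aligned}\tag{9}$$
Call $\phi$ *bad* if $H_\phi\le\beta^2D_\phi$. Divide $[\ln Z+W,\ln Z+\beta\ell]$ into windows of length $W$, and let $r=\lceil\ell^{1/4}\rceil$.

We claim that at most $2r$ windows contain a bad point. Otherwise there are bad points $\phi_0<\dots<\phi_{r-1}$ at mutual distances at least $W$. Continue the sequence by $\phi_a=\ln Z+\beta\ell+W+a-r$ for $a\ge r$. By Lemma 2, after $O(\ell)$ terms $Ze^{\phi_a}$ exceeds both support sizes. Stop there, and take the last pair of sets to be $(S,S')$.

Give an index that first appears at step $a$ the weight
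$$\lambda^{(a)}=\beta^{\min(a,r)}e^{-(a-r)_+}.$$
The right side of (7) is at least
$$\Sigma:=\sum_{a<r}(\lambda^{(a)}-\lambda^{(a+1)})D_{\phi_a}\ge\varepsilon^2Z^2/4 .$$
On the left, the pairs of steps $(a,a+1)$ with $a<r$ contribute at most $\beta\Sigma$. By (8), any other pair $a<b$ contributes at most
$$CZ^2\,\frac{(\lambda^{(a)})^2}{\lambda^{(b)}}\,e^{\phi_a-\phi_{b-1}}\le CZ^2(e^{-W}+\beta^r).$$
There are $O(\ell^2)$ such pairs. The last term on the left is at most $C\ell^3Z^2e^{-(1-\beta)\ell+W}$. These remaining contributions total $o(\varepsilon^2Z^2)$, which contradicts (7) and proves the claim.

Consider a window without bad points, with left end $\phi_-$. By (9), $2\varrho\tilde h\ge\beta^3D_\phi$ there, and hence $\sup h\le\ell^5\varrho(\phi)$. The pole of the $i$th edge of $\Pi$ is a multiple of $\mathbf n(-\ln x_i)$. So all entries of $x$ outside $I_\phi$ are at most $2\ell^5e^{-\phi}$. Put
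$$P(\phi)^2=\frac1{XY}\int_\phi^\infty h\int_\phi^\infty\tilde h .$$
For $\phi\ge\phi_-+20\ln\ell$ in the window, the explicit formulas for $h$ and $\tilde h$ now give $RR'\le(P(\phi_-)^2+3\ell^{-15})XY$. Therefore
$$\varrho\tilde h\ge\beta^3\varepsilon XY\big(1+\varepsilon/5-P(\phi_-)^2\big).$$
By Cauchy–Schwarz, the decrease of $P$ across the window is at least $(\int h\int\tilde h/XY)^{1/2}$, with both integrals over the window. By Lemma 4 this is at least
$$\omega\sqrt{1+\varepsilon/5-P(\phi_-)^2},\qquad\omega=\beta^2W\sqrt{\varepsilon/\Lambda}.$$

Write $P=\sqrt{1+\varepsilon/5}\,\cos\vartheta$. The angle $\vartheta$ is nondecreasing and lies in $[c/\ell,\pi/2]$. Across our window it moves from $\vartheta$ to $\vartheta'$, where
$$\vartheta'-\vartheta\ge\omega\frac{\sin\vartheta}{\sin\vartheta'}\ge\omega\Big(1-\ln\frac{\sin\vartheta'}{\sin\vartheta}\Big).$$
There are $(\beta-o(1))\ell/W$ windows without bad points, and the logarithms sum to $O(\ln\ell)$. Hence $\pi/2\ge(\beta^3-o(1))(c_*+\delta)/\sqrt\Lambda$, contrary to the choice of $\beta$. ∎

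We turn to Proposition B. The extremal polygons in Lemma 4 suggest strategies whose large entries form a geometric ladder, with rungs belonging alternately to the two players. We select the ladder greedily, add a bulk of small entries, and then use reserved randomness to solve (1) exactly.

The last step rests on the following lemma. It is in the spirit of the estimates of Talagrand [11] and of Nakajima and Sun [12] for adding one constraint to a perceptron. Let $g,g'$ be independent standard Gaussian vectors and let $\rho^2=1/50$. For a Borel set $E$ put
$$p(E)=\Big(\mathbb E\,\mathbb P\big(\rho g+\sqrt{1-\rho^2}\,g'\in E\mid g\big)^{-24}\Big)^{-1/24}.$$
This quantity is multiplicative over Cartesian products. Borell's reverse hypercontractive inequality [13], with exponents $1/2$ and $-24$, states that $p(E)\ge\mathbb P(g\in E)^2$. For an interval $E\subset[-a,a]$, integrating the Gaussian density gives $p(E)\ge c|E|e^{-Ca^2}$.

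**Lemma 5.** *Let $\mu$ be a probability law of pairs $(\sigma,E)$, where $\sigma$ is a unit vector and $p(E)\ge p\ge k^{-1/4}$. Suppose that two independent samples satisfy $\sigma\cdot\sigma'>1/400$ with probability at most $e^{-k}$. If $G$ is a standard Gaussian matrix, then*
$$\mathbb P\big(\mu\{G\sigma\in E\}<pe^{-z}\big)\le Ce^{-12z}\qquad(0\le z\le\tfrac14\ln k).$$

*Proof.* We may assume $z\ge2$. Draw $n=\lfloor e^z/(2p)\rfloor\le\sqrt k$ independent samples. The probability in question is at most twice the probability that no sample has $G\sigma\in E$.

Two samples conditioned on a cap $\{\sigma\cdot u>\rho/2\}$, with $\|u\|=1$, have mean overlap at least $1/200$. So every such cap has mass at most $20e^{-k/2}$. Take a $\frac12$-net of the unit sphere in the span of the preceding samples. It shows that, except with probability $Ce^{-ck}$, each sample has a projection of length at most $\rho$ on that span.

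Fix such samples and reveal the vectors $G\sigma$ in order. Let $\pi_l$ be the conditional probability that the $l$th lies in its set. Jensen's inequality gives $\mathbb E\pi_l^{-24}\le p^{-24}$, and then $\mathbb P(\sum\pi_l<e^{z/2})\le(4e^{-z/2})^{24}$. The indicator of no success so far, multiplied by $\exp\sum\pi_l$, is a supermartingale. Hence the probability of no success while $\sum\pi_l\ge e^{z/2}$ is at most $\exp(-e^{z/2})$. ∎

*Proof of Proposition B.* Write $\varepsilon=|\kappa|\le3/\ell^2$. Fix a small $\vartheta_0>0$, and then a small $\eta>0$ and a large $\lambda$, all depending only on $\delta$. Set
$$\tau=\ell^{0.55},\quad q=\lfloor\tau\rfloor,\quad k=q\Big\lfloor\frac{t^2L^2}{q\tau^2}\Big\rfloor,\quad b=\Big\lfloor\frac{N(1-1/t)}k\Big\rfloor,\quad R=L\sin\vartheta_0,\quad d=\frac{\ell^{1.8}}t .$$
Then $k\ge L^2\ge(\ln N)^{20}$ and $t\le k^{1/30}$. Split the indices into a set $Q$, made of $k$ groups of size $b$, and a remainder $P$ with $N/t\le|P|\le2N/t$.

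Write $A=A^0+A^1+A^2$ with independent centred Gaussian summands. The entries of $A^1$ have standard deviation $\ell^{-0.6}$ in columns of $Q$ and vanish in columns of $P$. Those of $A^2$ have standard deviation $s_j=1/\tau$ in columns $j\in Q$ and $s_j=t^{-2}$ in columns $j\in P$. Split $B$ in the same way according to rows. The matrices $A^1,A^2,B^1,B^2$ are independent, and $(A^0,B^0)$ carries the whole covariance $\kappa$. On $Q\times Q$ write $A^0=G+\sqrt\varepsilon\,G''$ and $B^0=G'-\sqrt\varepsilon\,G''$, where $G,G',G''$ are independent and $G''$ is standard.

*The candidates.* Let $v$ attain the maximum in (2), and let $n=\lfloor(\ell-1.7\ln\ell)/v\rfloor$. Rung $l$ of the ladder, $1\le l\le n$, consists of $m_l=g_l/w_l$ indices in $P$, each of weight $w_l$, where
$$w_l=w_0e^{-vl},\qquad g_l=2\omega L\sin\vartheta_l,\qquad\vartheta_l=\vartheta_0+\omega l,\qquad\omega=\frac{\pi/2-2\vartheta_0}n .\tag{10}$$
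Odd rungs are rows and define a vector $x^\circ$ with support $I$. Even rungs are columns and define $y^\circ$ with support $J$.

Modify $g_1$ and $g_n$ so that $\sum_l(-1)^lg_le^{\pm vl}=0$ for both signs. This multiplies each by $(1+e^v)^{-1}+o(1)$. Then $|I|=|J|=:m$, and a choice of $w_0\asymp\ell/L$ gives $\|x^\circ\|=\|y^\circ\|=1$. Rounding the $m_l$ while keeping $|I|=|J|$ causes relative errors $O(\ell^3/L^2)\ll t^{-10}$, which we omit. We have
$$m\asymp k\ell^{-2.6},\qquad t^2e^{-vn}\asymp\ell^{1.7},\qquad R_l:=R+g_l+g_{l+2}+\dots=L\cos\vartheta_l+O(L/\ell).$$

A *candidate* is a pair $x=x^\circ+x'$, $y=y^\circ+y'$. Each of $x',y'$ has exactly one nonzero entry in each group of $Q$, and takes each of the values
$$\frac Rk\Big(1+\frac{j-(q+1)/2}q\Big),\qquad1\le j\le q,$$
exactly $k/q$ times. Thus $\|y'\|_1=R$ and $\|y'\|\asymp\tau/t$, and both supports have size $K=k+m$.

For $i\in Q$ let $F_i(y)=(A^0y^\circ+Gy')_i$. This is Gaussian, with a variance $1+O(\tau^2/t^2)$ that is the same for all candidates. Define $\theta$ by $\mathbb P(F_i>\theta)=1/b$. Then $\theta^2=t^2+O(\tau^2)$. We will make both maxima in (1) equal to $\theta$. From now on, every condition stated for one player is also imposed on the other.

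To measure how far $h=t(Ay-\theta\mathbf 1)$ is from this goal, let $\psi_i(h)=h_i^2$ for $i\in S$ and $\psi_i(h)=\ln^2(1+e^{h_i})$ for $i\notin S$. Put
$$\Psi=\sum_i\psi_i,\qquad U_\lambda=\sum_i(e^{\lambda\psi_i}-1).$$
The function $\Psi$ is convex and $\sqrt\Psi$ is 1-Lipschitz. We have $\psi_i(h+\zeta)\le2\psi_i(h)+2\zeta_i^2$, and for $i\notin S$ also $\psi_i(h+\zeta)\le e^{2|\zeta_i|}\psi_i(h)$. So if each $\zeta_i$ is subgaussian with a parameter that is small in terms of $\lambda$, then
$$\mathbb E\Psi(h+\zeta)\le C(k+\Psi(h)),\qquad\mathbb EU_\lambda(h+\zeta)\le C(k+U_{3\lambda}(h)).\tag{11}$$
No independence of the $\zeta_i$ is needed.

*Selecting the ladder.* We alternate between rows and columns, as Gamarnik and Li [14] do for submatrices of large average. Given a centred Gaussian vector and a target of Mahalanobis length $\mu$, there is a half-space on which the conditional mean equals the target. Its probability is at least $\bar\Phi(\mu)$. In standardized coordinates, conditioning reduces the variance along the target to $O(1/(1+\mu^2))$ and leaves the other directions unchanged.

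Give each rung its own pool of $\lfloor N/(tn)\rfloor$ indices in $P$. Choose rung 1 arbitrarily. For odd $l>1$, take the first $m_l$ rows of the pool whose entries in the previously selected columns lie in the half-space with target
$$\mathbb Ea^0_{ij}=(\theta-d)y_j^\circ,\qquad\mathbb Eb^0_{ij}=\kappa(\theta-d)y_j^\circ+\theta w_l+\mathbf 1_{\{j\text{ in rung }l-1\}}\frac{\varepsilon\theta R_ly_j^\circ}{g_l}.\tag{12}$$
For even $l$, exchange the players. The last two terms in (12) raise the payoffs of the opponent's earlier rungs.

Let $T_l=\sum_{r\text{ odd}}g_{l+r}w_{l+r}$, where $r>0$. For $l\ge2$ we have $T_l\le\frac12$, and the squared length of the target is
$$\mu_l^2=(\theta-d)^2(1-T_l)+\theta^2w_l\Big[\sum_{r\text{ odd}}g_{l-r}e^{-vr}+2\varepsilon R_l\frac{g_{l-1}}{g_l}+O(L/\ell^3)\Big]+O(1),$$
with sums over existing rungs. Extend the sums to all odd $r>0$, using the unmodified formula (10). At the beginning of the ladder this only increases the expression, up to the stated error. At the end it changes the expression by $O(\theta^2e^{-vn})=O(\ell^{1.7})$.

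Now $g_{l+r}-g_{l-r}=4\omega L\cos\vartheta_l\sin(\omega r)$ and $\sum_{r\text{ odd}}re^{-vr}=\Lambda/(2v^2)$. Hence
$$\mu_l^2\le\theta^2-\frac{\theta d}2-2\theta^2w_lL\cos\vartheta_l\Big[\frac{\Lambda\omega^2}{v^2}-\varepsilon-O(\ell^{-3})\Big]+O(\ell^{1.7}).\tag{13}$$
The bracket is positive for small $\vartheta_0$, because $\omega/v=(\pi/2-2\vartheta_0+o(1))/\ell$ and $\sqrt\varepsilon\,\ell\le c_*-\delta$. Thus $\mu_l^2\le t^2-c\ell^{1.8}$. The expected number of acceptable indices in a pool is then at least $L^2e^{c\ell^{1.8}}\gg m$, so w.h.p. all rungs are filled.

Given the selected sets, the entries tested for different indices are independent. For $i\in I$ define the remaining deficit
$$u_i=\theta-(A^0y^\circ)_i-\kappa'a_*Rx_i^\circ .$$
Here $\kappa'=\kappa/(1-t^{-4})$, and $a_*=\theta+O(\tau^2/t)$ is the mean of $(A^0y^\circ)_{i'}$, for $i'\in Q$, given $F_{i'}\in[\theta,\theta+1/t]$.

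For a row $i$ in rung $l<n$, summing the targets gives
$$\mathbb E(A^0y^\circ)_i=\theta-d(1-T_l)+\varepsilon\theta Rx_i^\circ+\varepsilon d(R_{l+1}-R)x_i^\circ .$$
In rung $n$ the mean is $\theta-d$. In both cases $\mathbb Eu_i=O(d)$.

Moreover $\operatorname{Var}u_i=O(e^{-vl})$. Indeed, later columns contribute at most $T_l$, and the functional given by the earlier columns makes an angle $O(e^{-vl/2})$ with the target. Therefore
$$\mathbb E\|u\|^2\le C\Big(md^2+\sum_lm_le^{-vl}\Big)\le CL^2\ell^{-0.1},$$
and with probability $1-o(1)$ we have $\|u\|\le R/2$ for both players. Assume this holds.

For $j\in Q$, the vector $(a^0_{ij}-\kappa'b^0_{ij})_{i\in I}$ is independent of $B^0$. Call column $j$ *helpful* if this vector lies in the half-space with target $u/R$. This has probability at least $c$. Define helpful rows in the same way.

*Adding the bulk.* Call a candidate *admissible* if every $i\in S\cap Q$ is helpful and has $F_i(y)\in[\theta,\theta+1/t]$, while $F_i(y)\le\theta$ for all $i\in Q\setminus S$. Given the $P\times P$ block, these conditions and their counterparts are independent over the $2k$ groups. Each group satisfies them with probability $\asymp1/b$.

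Consider two candidates sharing $a$ rows and $a'$ columns in $Q$. Put $\Delta=t\|y-\tilde y\|$ and $\Delta'=t\|x-\tilde x\|$. The Gaussian tail of $F_i(y)+F_i(\tilde y)$ gives
$$\mathbb P\big(F_i(y)>\theta,\ F_i(\tilde y)>\theta\big)\le e^{-c\Delta^2}/b .$$
Treat separately the groups in which the chosen indices differ and those in which they agree. The probability that both candidates are admissible, divided by the product of their probabilities, is then at most
$$\exp\!\big[Ck(e^{-c\Delta^2}+e^{-c\Delta'^2}+1/b)\big]\,\big(Cbe^{-c\Delta^2}\big)^{a}\big(Cbe^{-c\Delta'^2}\big)^{a'}.\tag{14}$$

Call the pair *far* if $a,a'\le\eta k$, and *close* otherwise. For a uniformly random pair, $a$ and $a'$ are independent binomial variables with parameters $k$ and $1/b$. Far pairs have $\Delta,\Delta'\ge c\tau$. They therefore contribute at most $\exp(Cke^{-c\tau^2})$ to the average of (14).

If $a>\eta k$, then (14) is at most $C^kb^{a+a'}e^{-c\eta k\Delta^2}$. The bulk weights lie on a grid of spacing $\asymp1/(t\sqrt k)$ and have at least $(q/2)^k$ arrangements. Counting grid points in a ball shows that, given the supports, $\mathbb P(\Delta^2\le\tau)\le(C/\sqrt\tau)^k$. Also $\mathbb Eb^{a+a'}\le4^k$. The case $a'>\eta k$ is symmetric. So close pairs, including identical ones, contribute at most $(C/\sqrt\tau)^k$.

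Call a candidate *regular* if $t(A^0y-\theta\mathbf 1)=h+f$ with
$$U_{9\lambda}(h)\le Ck,\qquad\|f\|\le C\sqrt k\,\ell^{-0.7},\qquad\max_i\sum_{j\in S'}(a^0_{ij})^2\le Ck .\tag{15}$$
Condition on admissibility given the ladder, and then average over the ladder. We claim that (15) holds for both players with probability at least $0.9$. There are three kinds of rows.

- For $i\in Q$ take $f_i=0$. If $i\notin S$, then $\mathbb Ee^{2t(F_i-\theta)}\le C/b$. The additional term $t\sqrt\varepsilon(G''y')_i$ has variance $O(\varepsilon\tau^2)=o(1)$. By (11), these rows contribute $O(k)$ to $\mathbb EU_{9\lambda}$.
- For $i\in I$ take $h_i=0$. By the definitions of $u$ and of helpful columns, $f_i$ has mean zero and variance $O(\tau^2)$. These rows contribute $O(m\tau^2)=O(k\ell^{-1.5})$ to $\mathbb E\|f\|^2$.
- For $i\in P\setminus I$ assign negative values to $h_i$ and positive values to $f_i$. Such a row has at worst failed one test, which at most doubles its density. It contributes $O(1/b)$ to both expectations, and $|P|/b=O(k/t)$.

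The first two bounds in (15) now follow from Markov's inequality. For the third, the selection and admissibility conditions are convex, and each row has a conditional mean of norm $O(\sqrt k)$ on $S'$. Gaussian concentration survives convex conditioning [15]. So each row fails with probability at most $Ce^{-k}$, which proves the claim.

By symmetry, the conditional probability of regularity given the ladder is the same for all candidates. With probability at least $\frac12$ over the ladder, it is therefore at least $\frac12$. Fix such a ladder, and let $\mathcal Z$ be the expected number of admissible candidates. By the Paley–Zygmund inequality, at least $\mathcal Z/4$ candidates are admissible and regular with probability at least $c\exp(-Cke^{-c\tau^2})$. By Markov's inequality, there are at most $\mathcal Z^2\tau^{-k/3}/16$ ordered close admissible pairs, except with probability $e^{-k}$. Turán's theorem then supplies $\tau^{k/3}$ pairwise far regular candidates.

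We boost this probability by concentration, following Frieze [16]. By the Gaussian isoperimetric inequality [15], w.h.p. $(A^0,B^0)$ lies within distance
$$C\sqrt k\,e^{-c\tau^2/2}+k^{1/4}\le\sqrt k/t^2$$
of a pair of matrices that has such a family for some ladder. Here we used $\tau^2\gg\ell$. A perturbation of this size changes only the constants in (15). Hence w.h.p. $(A^0,B^0)$ itself has a family $\mathcal F$ of at least $\tau^{k/3}$ pairwise far regular candidates.

*Removing the error $f$.* This is a majority step in the manner of Kim and Roche [17]. Fix a member of $\mathcal F$ and let $\hat f=f/\|f\|$, choosing any unit vector if $f=0$. For $j\in S'\cap Q$ let $\xi_j=(\hat f^TA^1)_j$, and add to $y_j$ the amount
$$z_j=-\frac{\|f\|\operatorname{sign}\xi_j}{t\sum_{j'}|\xi_{j'}|}.$$
W.h.p. $t|z_j|\le C\ell^{-0.1}/\sqrt k$. Let $A^1_\perp=A^1-\hat f\hat f^TA^1$, which is independent of $\xi$. Then
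$$t\big((A^0+A^1)(y+z)-\theta\mathbf 1\big)=h+tA^0z+t(\xi\cdot y')\hat f+tA^1_\perp(y'+z).$$
Each coordinate of the last three terms is subgaussian with parameter $o(1)$. By (11) and Markov's inequality, w.h.p. the new value of $U_{3\lambda}$ is at most $k\sqrt{\ln k}$.

We also need $\Psi\le Ck$ w.h.p. Given the $|\xi_j|$, the quantity $\Psi_1=\Psi(h+tA^0z)$ is a convex function of independent signs, with mean $O(k)$. We have $\|\nabla\Psi\|^2\le4\Psi$ and $\|\nabla\Psi\|_1\le2\Psi+K$. Inequality (5) holds for $(A^0)^T$ by the same proof as before. The Efron–Stein inequality then gives
$$\operatorname{Var}\Psi_1\le\frac{Ct^2}k\,\mathbb E(\Psi_1+k)^2 ,$$
so $\Psi_1\le Ck$ w.h.p. The term along $\hat f$ w.h.p. has norm at most $\sqrt k$. The last term is handled by (11) and Gaussian concentration of $\sqrt\Psi$. The rows of $A^1$ also satisfy the last bound of (15) w.h.p. Thus w.h.p. at least half of $\mathcal F$ satisfies all these estimates for both players. Keep this half.

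*Solving the equations exactly.* Surround each corrected $y$ by a cube in $\mathbb R^{S'}$ of side $c/(t\sqrt k)$, called its *cell*. Give each cell the uniform probability measure. The side is $o(1)$ times the smallest weight, so all points of a cell are positive. For small $c$, inequality (11) shows that on at least half of each cell, $h=t((A^0+A^1)y-\theta\mathbf 1)$ satisfies
$$\Psi(h)\le Ck,\qquad U_\lambda(h)\le Ck\sqrt{\ln k}.\tag{16}$$

Assign the $N$ rows independently and uniformly to $K$ blocks. With probability at least $e^{-K}$, a given support $S$ has exactly one row in each block. For a point satisfying (16), the sum of $\psi_i$ over the rows of a block outside $S$ exceeds $z$ with probability at most $\exp(-\lambda z+U_\lambda/K)$. We may therefore fix a partition, and a set of points of total mass $e^{-Ck}|\mathcal F|$, with two properties:

- each point has exactly one support row in each block;
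- its block costs $c_\beta=\lceil\sum_{i\in\beta}\psi_i\rceil$ are at most $5\lambda^{-1}\ln k$.

Since $\sum c_\beta\le Ck$, there are only $e^{Ck}$ possible cost vectors. We may thus assume that all retained points have the same one.

Write
$$a^2_{ij}=s_j\sum_{r=0}^{199}\alpha_rG^{(r)}_{ij},\qquad\alpha_r=k^{-r/10}\ \ (r\ge1),\qquad\sum_{r=0}^{199}\alpha_r^2=1,$$
where $a^2_{ij}$ denotes the entries of $A^2$ and the $G^{(r)}$ are independent standard Gaussian matrices. Let $w=\alpha_{200}=k^{-20}$. For a point $y$, write $t(s_jy_j)_j=\varsigma\sigma$ with $\|\sigma\|=1$. Then $\varsigma\asymp1$. Points in different cells satisfy $\sigma\cdot\sigma'\le C(\eta+t^{-2})\le1/400$.

Process the blocks in order. Within a block, reveal the rows of $G^{(0)},\dots,G^{(199)}$ in turn, updating $h$. After round 0, keep the points with $h_i\le-1$ on all rows of the block outside $S$. After every round $r\ge0$, also require $|h_i|\le\varsigma\alpha_{r+1}$ on the support row.

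The sets $E$ defined by these requirements have $p(E)\ge ck^{-1/10}e^{-Cc_\beta}$ in round 0, and $p(E)\ge ck^{-1/10}$ afterwards. For large $\lambda$ both bounds exceed $k^{-1/4}$. Lemma 5 therefore applies as long as no cell carries more than a fraction $e^{-k}$ of the surviving mass.

It follows that block $\beta$ retains a fraction at least $w\exp(-C(1+c_\beta)-\chi_\beta)$, where $\chi_\beta\ge0$. Outside a failure event of conditional probability $Ck^{-3}$, the variable $e^{6\chi_\beta}$ has bounded conditional expectation. Thus w.h.p. there is no failure, $\sum_\beta\chi_\beta\le Ck$, and every block retains a fraction at least $2wk^{-2}$.

We also discard a point if rounds $r\ge1$ move one of its $h_i$ by more than $\frac12$. For each point this has probability at most $Ne^{-ck^{1/5}}$. By Markov's inequality, w.h.p. this removes less than half of the survivors in every block.

We must still bound the mass of a single cell. For a fixed $j\times K$ submatrix $A'$ of $A$, the determinant $\det(A'A'^T)$ is a product of independent $\chi^2_\nu$ variables, $K-j<\nu\le K$. Use $\mathbb E(\chi^2_\nu/\nu)^{-a}\le e^{Ca^2/\nu}$ for $1\le a\le\nu/4$, with $a=\sqrt k$. For $j\le K-k^{0.9}$ this gives
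$$\det(A'A'^T)\ge e^{-k}(K/e)^j,$$
except with probability $\exp(-k^{3/2}/2)$. So w.h.p. the bound holds for all such submatrices.

The uniform density on a cell is at most $C^K$ times a Gaussian density with covariance $\mathrm{Id}/(t^2k)$. After $j$ blocks, the surviving mass of a cell is therefore at most
$$C^K\frac{(Cw\sqrt k)^j}{\det(A'A'^T)^{1/2}}\le e^{Ck}w^j .$$
During the next block the total mass stays above $e^{-Ck}w^{j+1}|\mathcal F|$. Since $|\mathcal F|\ge\tau^{k/3}/2$ and $\tau$ is large, the hypothesis of Lemma 5 holds by induction. Formally, we stop the procedure if one of the stated bounds fails, and w.h.p. it is never stopped.

Consequently, after any $j\le K-k^{0.9}$ blocks, at least $e^{-C_1k}|\mathcal F|$ cells contain survivors, where $C_1$ does not depend on $j$. Pause at $j=K-k_1$, with $k_1=\lceil(C_1+1)k/\ln k\rceil$.

For a given cell, consider the $j\times K$ matrix of its processed support rows. A given row is within $k^{-2}$ of the span of the others with probability at most $(t^2k^{-2})^{k_1}$, over the choice of $A^2$. So w.h.p. some such row exists for at most $k^{-k_1}|\mathcal F|\le e^{-(C_1+1)k}|\mathcal F|$ cells. In every other cell the least singular value of this matrix is at least $k^{-3}$. Choose one survivor in each of these cells that has one. Moving it by at most $k^{-16}$ makes $(Ay)_i=\theta$ exactly on its processed support rows.

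Process the last $k_1$ blocks as before, now using the counting measure on these points. Before a block, choose for each point a unit vector $z\in\mathbb R^{S'}$ annihilated by its previous support rows. W.h.p. all $|a_{ij}|\le\ln N$, so these rows have norm at most $k$ on $S'$. They map $y$ to $\theta$, and hence $y$ is at distance at least $1/k$ from $\mathbb Rz$.

For the new support row $i$, the pair $((Ay)_i,(Az)_i)$ thus has conditional density at most $t^4k$. So a point survives with $|(Az)_i|<k^{-7}$ with probability at most $wk^{-5}$. By Markov's inequality, except with probability $Ck^{-3}$, a fraction at least $wk^{-2}/2$ survives with $|(Az)_i|\ge k^{-7}$. Move each of these points along $z$, by at most $Ck^{-13}$, to solve the new equation. The earlier equations are preserved.

These blocks cost a total factor $k^{-Ck_1}\ge e^{-Ck}$, so more than $e^k$ points remain and Lemma 5 applies throughout. All the moves together change each $h_i$ by at most $k^{-10}$, which preserves the cost bounds, the strict inequalities and positivity.

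We have found at least $e^{-Ck}|\mathcal F|$ pairs $(S,S')$, each with a positive vector $y$ on $S'$ such that $Ay=\theta$ on $S$ and $Ay<\theta$ elsewhere. Repeat the exact solution step for the other player on these pairs, using the independent matrix $B^2$. At least $e^{-Ck}\tau^{k/3}\ge e^{L^2}$ pairs remain, and each gives a different solution of (1). The supports have size $K\le t^2L^2$. Since $\|x\|_1,\|y\|_1\le2L$, both payoffs are at least $\sqrt N\theta/(2L)\ge e^{t^2/4}$. ∎

The proofs explain the form of the law. At negative correlation, a high-paying equilibrium must bridge a gap between about $L^2$ strategies that carry its Euclidean norm and about $t^2L^2$ strategies that supply entropy. This gap has logarithmic length $\ell$. Crossing it uses up probability at a rate set by $\sqrt{|\kappa|}$, and the supply runs out after a length $c_*/\sqrt{|\kappa|}$. The payoff is about $\exp(e^\ell/4)$, which gives the double exponential.

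The extremal equilibria constructed here are far from uniform. The weights on successive rungs fall by a factor $e^v\approx5$ and alternate between the players. A smooth profile, corresponding to $v\to0$ in (2), would give only $\pi/2$ in place of $c_*$. Such profiles lie outside the saddle-point descriptions of [2,3]. The threshold of Theorem 2 also approaches zero very slowly: its leading term is still about $-0.4$ at $N=10^6$.

In conclusion, the best equilibrium payoff of a typical Gaussian bimatrix game does not diverge at a negative correlation. It diverges at $\kappa=0$, doubly exponentially and with the explicit constant $c_*$, which also fixes the finite-size threshold for sparse equilibria. We have not determined $\nu_{\max}$ exactly at a fixed negative $\kappa$, nor the entropy and payoffs of the most numerous equilibria. It would also be interesting to know whether every nearly optimal equilibrium has the ladder structure.

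**References**

[1] J. Nash, Ann. Math. **54**, 286 (1951).

[2] J. Berg and M. Weigt, Europhys. Lett. **48**, 129 (1999); cond-mat/9905076.

[3] J. Berg, Phys. Rev. E **61**, 2327 (2000); cond-mat/9910357.

[4] A. McLennan and J. Berg, Games Econ. Behav. **51**, 264 (2005).

[5] I. Bárány, S. Vempala and A. Vetta, Random Struct. Algorithms **31**, 391 (2007).

[6] Y. Rinott and M. Scarsini, Games Econ. Behav. **33**, 274 (2000).

[7] R. Cosson and L. Massoulié, arXiv:2601.07759 (2026).

[8] B. Derrida, J. Physique Lett. **46**, L401 (1985).

[9] E. J. Candès and Y. Plan, IEEE Trans. Inf. Theory **57**, 2342 (2011), Lemma 3.1.

[10] K. Mahler, Mathematica (Zutphen) B **7**, 118 (1939).

[11] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011).

[12] S. Nakajima and N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, Proc. SODA (2023).

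[13] C. Borell, Math. Z. **180**, 225 (1982).

[14] D. Gamarnik and Q. Li, Ann. Statist. **46**, 2511 (2018).

[15] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[16] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[17] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998).
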